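# What Can Selective Mixup Learn? Universality of Class-Pair Sampling and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective mixup steers a classifier towards a non-decomposable objective by choosing how often each ordered pair of classes is mixed. We ask which classifiers this choice can produce, and answer exactly for linear heads on overparameterized or collapsed features. A fixed pair distribution always produces the least-squares head followed by a $K\times K$ matrix. A matrix occurs if and only if an explicit spectral radius is below one, and the same condition decides whether the mixup directions can ascend every objective. With mixing weights uniform on $[\beta_{\min},1]$, every matrix that fits the training labels occurs, up to scale, if and only if $\beta_{\min}=0$ (for $K=2$, if and only if $\beta_{\min}\le1/3$). In high-dimensional Gaussian mixtures with correlated class means, there is a sharp threshold at $\beta_{\min}=1/2$. Below it, one fixed pair distribution with logit offsets is Bayes optimal for mean, minimum, G-mean and H-mean recall. At or above it, no adaptive policy exceeds worst-class recall $1/2+\varepsilon$ on instances where $1-\varepsilon$ is attainable. The same lower bound holds for resampling and for class-wise logit and temperature adjustments.

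## 1 Introduction

Classifiers trained on long-tailed data are often judged by quantities such as worst-class recall, which are not averages of per-example losses. SelMix (Ramasubramanian et al., 2024) optimizes such objectives through the data sampler alone. It draws a class pair $(i,j)$ from a distribution $P$, mixes a feature of class $i$ with a feature of class $j$, and keeps the label $i$. The objective affects training only through $P$.

How much control does $P$ give? The convergence theorem for SelMix assumes that the sampled directions align with the gradient of the objective, and there are reasons to doubt that they can. On separable data, class weights do not change the limit of gradient descent (Soudry et al., 2018; Byrd & Lipton, 2019). Moreover, Teney et al. (2023) trace much of the benefit of selective mixup to class resampling.

In this paper, we determine the range of the map from pair distributions to trained heads. Keeping the label gives the stationarity equations a special sign pattern, which Perron–Frobenius theory resolves exactly. The useful mixups turn out to be those whose label belongs to the *smaller* ingredient. Our contributions are:

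- We characterize the heads that some pair distribution learns, and give all such distributions in closed form. The same criterion decides when the mixup directions can ascend every objective (Theorem 4.2).
- We prove that pair sampling is universal, and find the exact range of $\beta_{\min}$ for which this holds (Theorems 4.3 and 4.5).
- We prove that selective mixup is Bayes optimal on correlated Gaussian mixtures when $\beta_{\min}<1/2$. Every policy with $\beta_{\min}\ge1/2$, and every class-wise correction, can fail on the same instances (Theorem 5.1 and Corollary 5.2).

## 2 Related Works

**Theory of Mixup.** For standard mixup (Zhang et al., 2018), Chidambaram et al. (2022) show that binary linear models on high-dimensional Gaussian features learn the same classifier as ordinary training. Lemma 4.1 is a multiclass, label-preserving analogue of their result. It is also related to the equivalence of the multiclass SVM and least squares (Wang et al., 2021). Oh & Yun (2023) and Fisher et al. (2024) study sample complexity and feature geometry under mixup. These works do not vary the pair distribution.

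**Class Imbalance in Overparameterized Models.** Logit, margin and temperature adjustments use $O(K)$ hyperparameters (Menon et al., 2021; Kini et al., 2021; Behnia et al., 2023). The closest analysis is by Mor & Carmon (2025), who compute and tune their errors for orthogonal class means. We use their high-dimensional scaling and allow correlated means. We show that no tuning of these methods then suffices, while pair sampling is optimal among all learning rules.

**Sharing Information Across Classes.** Transferring majority examples to minority classes is an established heuristic (Kim et al., 2020). The label-preserving mixup of SelMix comes from CoSSL (Fan et al., 2022), which takes $\beta_{\min}=0.6$ to keep labels valid. A full matrix of parameters can also be introduced directly, through a cost-weighted loss (Narasimhan & Menon, 2021) or matrix scaling (Guo et al., 2017). Our question is whether the sampler alone has this power. The linear algebra we use is that of Leontief's input–output model (Berman & Plemmons, 1994).

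## 3 Problem Setup

**Notation:** We write $\langle A,B\rangle=\operatorname{Tr}AB^\top$, $\sigma$ for the softmax and $\ell(f,i)=-\log\sigma_i(f)$. The spectral radius is $\rho$ and the standard normal distribution function is $\Phi$. Vector inequalities are entrywise.

There are $K\ge2$ non-empty classes. The fixed training features $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, and the labels $y_a$ have one-hot matrix $Y\in\mathbb R^{n\times K}$. The class centroids are the rows of $Z\in\mathbb R^{K\times d}$. A head $W\in\mathbb R^{d\times K}$ predicts $\arg\max_l(W^\top x)_l$, with ties going to the smallest index.

**Assumption 3.1.** The minimum-norm least-squares head $R=X^+Y$ satisfies $XR=Y$.

This holds when the features are linearly independent. It also holds when they have collapsed to linearly independent centroids. It implies $ZR=I$.

A *pair distribution* is a distribution $P$ on $[K]^2$ with positive entries, such as the softmax of a gain matrix. The mixing weight $\beta\in[0,1]$ has a fixed law with mean $\bar\beta<1$. SelMix uses $U[b,1]$, where $b=\beta_{\min}$. The training loss is
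$$L_P(W)=\sum_{i,j}P_{ij}\,\mathbb E\,\ell\big(W^\top(\beta x+(1-\beta)x'),\,i\big),$$
where $x$ and $x'$ are drawn independently and uniformly from the training classes $i$ and $j$.

For $A\in\mathbb R^{K\times K}$, the head $RA$ gives every example of class $k$ the logits $A^\top e_k$. Its margins are $M_{kl}=A_{kk}-A_{kl}$. We call $A$ *interpolating* if $M_{kl}>0$ for all $k\ne l$. We say that $P$ *learns* $A$ if $RA$ minimizes $L_P$. Adding constants to the rows of $A$ changes none of these notions, so we put $\mathcal H=\{A:A\mathbf 1=0\}$.

## 4 The Heads Learned by Selective Mixup

We **a)** reduce training to a problem about $K\times K$ matrices, **b)** solve that problem, and **c)** determine when its solutions include all interpolating classifiers. Proofs are in Appendix A.

**Reduction to Centroids.** Let $\theta_{ij}=\beta e_i+(1-\beta)e_j$ and
$$\Lambda_P(A)=\sum_{i,j}P_{ij}\,\mathbb E\,\ell(A^\top\theta_{ij},i).$$
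SelMix uses this centroid loss as a proxy. Under Assumption 3.1 the proxy is exact at the optimum.

**Lemma 4.1.** *$P$ learns $A$ if and only if $A$ minimizes $\Lambda_P$. If $L_P$ has a minimizer, then $\Lambda_P$ has exactly one minimizer $A\in\mathcal H$, and gradient descent on $L_P$ from zero with a small constant step converges to $RA$. For $\beta\sim U[b,1]$, a minimizer exists for every $P$ if $b<1/2$, and for no $P$ if $b\ge1/2$.*

**Mixup Directions.** At the head $RA$, the $(i,j)$ direction of SelMix, averaged over $\beta$, is $V_{ij}=Z^\top U_{ij}$, where
$$U_{ij}(A)=\mathbb E\big[\theta_{ij}(e_i-p)^\top\big]\in\mathcal H,\qquad p=\sigma(A^\top\theta_{ij}).$$
Define a nonnegative matrix $Q(A)$, indexed by ordered pairs of distinct classes, and a vector $s(u)$ for $u\in\mathbb R^K$:
$$Q_{(l,k),(i,j)}=\frac{\mathbb E\big[(\theta_{ij})_k\,\sigma_l(A^\top\theta_{ij})\big]}{1-\bar\beta},\qquad s(u)_{(l,k)}=\frac{u_k\,\sigma_l(A^\top e_k)}{1-\bar\beta}.$$
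An $(i,j)$ mixup pushes down the logit of class $l$ at centroid $k$. The entry of $Q$ is the amount of $(l,k)$ mixup needed to compensate. That compensation needs compensating in turn, and the question is whether the resulting series converges.

**Theorem 4.2.** *For any $A$, the following are equivalent:*

1. *Some pair distribution learns $A$.*
2. *$\rho(Q(A))<1$.*
3. *The nonnegative combinations of the $K^2$ directions $V_{ij}$ fill the space $Z^\top\mathcal H$.*

*In this case, the distributions that learn $A$ are exactly the normalizations of*
$$P_{kk}=u_k,\qquad (P_{ij})_{i\ne j}=(I-Q)^{-1}s(u),\qquad u>0.\tag{1}$$

Condition 3 says that every objective whose gradient has a nonzero component in $Z^\top\mathcal H$ has a pair with positive gain. The alignment assumption of SelMix needs this if it is to hold for all such objectives. By Lemma 4.1, condition 3 fails at every $A$ when $b\ge1/2$.

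### 4.1 Theoretical Analysis of Universality

**Sufficient Condition.** Predictions do not depend on the scale of a head, so we may choose the scale. Put
$$\kappa_{ij}(A)=\mathbb E\big[\max_l(A^\top\theta_{ij})_l-(A^\top\theta_{ij})_i\big],\qquad \kappa=\min_{i\ne j}\kappa_{ij}(A).$$

**Theorem 4.3.** *Let $A$ be interpolating, and suppose that*
$$\Pr\Big(\beta<\frac{M_{ji}}{M_{ij}+M_{ji}}\Big)>0\quad\text{for all }i\ne j.\tag{2}$$
*Then $\kappa>0$, and for every $t>(\log K)/\kappa$ some pair distribution learns $tA$. In particular, if $0$ is in the support of $\beta$, every interpolating matrix is learned up to scale.*

Thus, for any objective and any constraints, the best fixed pair distribution is at least as good as every interpolating head $RA$. If the sampler may pair individual examples, the restriction to heads of the form $RA$ also disappears.

**Corollary 4.4.** *Suppose the features are linearly independent and $0$ is in the support of $\beta$. Let $W$ have columns in their span and positive margins on every training example. For all large $t$, there is a positive distribution on ordered pairs of examples whose mixup loss is minimized by $tW$. This minimizer is unique in the span, up to adding a common vector to all columns.*

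**Sharp Thresholds.** Call a law of $\beta$ *universal* if, for every interpolating $A$, some pair distribution learns a head with the same predictions as $RA$ on $\mathbb R^d$.

**Theorem 4.5.** *For $K\ge3$, the law $U[b,1]$ is universal if and only if $b=0$. For $K=2$, it is universal if and only if $b\le1/3$. When universality fails, it fails on a non-empty open set of interpolating matrices.*

**Role of the Label.** Keeping the label $i$ is essential. With mixed labels and a symmetric law of $\beta$, the loss depends only on $P+P^\top$. By the implicit function theorem, the reduced minimizer is then a smooth function of $K(K+1)/2-1$ parameters wherever it exists. Since $\dim\mathcal H=K(K-1)$, the multiples of these minimizers form a null set for $K\ge4$.

## 5 Non-Decomposable Objectives on Gaussian Mixtures

**Data Model.** Fix $K$ and class sizes between $1$ and $N$. Fix a positive semidefinite matrix $\Gamma$ with $\Gamma_{kk}=\gamma$ and $\Gamma_{kl}<\gamma$ for $k\ne l$, and let $\bar M=\max_{k,l}(\gamma-\Gamma_{kl})$. The class means $m_1,\dots,m_K\in\mathbb R^d$ are random: in each coordinate, independently, their joint law is $\mathcal N(0,\Gamma/\sqrt d)$. Training and test examples of class $k$ follow $\mathcal N(m_k,I_d)$. We let $d\to\infty$.

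**Evaluation Setup.** Let $r\in[0,1]^K$ be the vector of test recalls, given the means and the training set. Let $\psi(r)$ be continuous, concave and nondecreasing. Examples are the mean, minimum, G-mean and H-mean.

Put $\mu_k=Y\Gamma e_k\in\mathbb R^n$. Let $\mathcal R$ be the compact convex set of recall vectors of randomized tests among the hypotheses $T\sim\mathcal N(\mu_k,I_n)$. Define $\psi^*=\max_{\mathcal R}\psi$.

**Baselines.** Both families below start from $W=0$ and may use weight decay and arbitrary final logit offsets. All their choices may depend on the true means, and hence on an unlimited validation set.

- *Label-dominant mixup* takes any sequence of SGD steps on mixups with $\beta\ge1/2$. This includes cross-entropy pre-training of the head followed by any SelMix policy with $b\ge1/2$.
- *Class-wise methods* take SGD steps on unmixed examples with loss $\omega\,\ell(\delta\operatorname{diag}(\tau)W^\top x+\iota,\,y)$, and may finally rescale each column by a nonnegative factor. The vector $\tau\ge0$ is fixed, while $\omega,\delta\ge0$ and $\iota$ may change at each step. This includes resampling, reweighting, logit and margin adjustment, class-dependent temperatures and the vector-scaling loss.

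**Theorem 5.1.**

*(a) Every rule that learns from the training set, even one that knows $\Gamma$ and $\psi$, has $\limsup_d\mathbb E\,\psi(r)\le\psi^*$.*

*(b) Let $\beta\sim U[b,1]$ with $b<1/2$. There is a pair distribution, depending only on $\Gamma$ and $b$, whose learned head $W$ has the following property. For every $\psi$ and $\varepsilon>0$ there is a deterministic $\iota\in\mathbb R^K$ such that the logits $W^\top x+\iota/\sqrt d$ give $\psi(r)\ge\psi^*-\varepsilon$ with probability tending to one.*

*(c) Uniformly over both baseline families,*
$$\min_k r_k\le\Phi\big(2\sqrt N\,\bar M\big)+o_P(1).$$

The optimal head pools the examples of all related classes. The bound in (c) does not improve with $K$, however many related classes there are. This gives a large gap when classes are combinations of two attributes, such as color and shape.

**Corollary 5.2.** *For all $\varepsilon>0$ and $N$, there are $K$ and $\Gamma$ such that the following holds for all class sizes in $[1,N]$, with probability tending to one. For each $b<1/2$, a fixed pair distribution with offsets has worst-class recall at least $1-\varepsilon$. Every baseline has worst-class recall at most $1/2+\varepsilon$. For balanced classes, the pair distribution needs no offsets.*

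## 6 Conclusion and Discussion

In the interpolating regime, choosing class pairs is a way of performing matrix scaling, and a single spectral radius determines which matrices are available. This is provably stronger than resampling. The extra power depends on mixups that carry the label of their smaller ingredient, which the usual label-validity restriction excludes. It remains open whether time-varying policies restore universality for $0<b<1/2$.

## Appendix A: Proofs Omitted in the Paper

We use three standard facts about a nonnegative matrix $Q$ (Berman & Plemmons, 1994, Ch. 2 and 6).

- If $Qv<v$ or $Q^\top v<v$ for some $v>0$, then $\rho(Q)<1$.
- If $\rho(Q)<1$, then $(I-Q)^{-1}=\sum_{h\ge0}Q^h$.
- $\rho(Q)$ is at least the smallest column sum of any principal submatrix.

### A.1 Proof of Lemma 4.1

Given $W$, put $A=ZW$. For fixed $\beta$, the mean logit vector of an $(i,j)$ mixup is $A^\top\theta_{ij}$. Jensen's inequality gives $L_P(W)\ge\Lambda_P(A)$. Also $L_P(RA)=\Lambda_P(A)$ for every $A$, because $R^\top x_a=e_{y_a}$. This proves the first claim.

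The loss $\ell$ is strictly convex modulo $\mathbf 1$. The diagonal terms therefore make $\Lambda_P$ strictly convex on $\mathcal H$. If $W$ minimizes $L_P$, Jensen's inequality is an equality in each $(k,k)$ term. The event $x=x'=x_a$ has positive probability in that term for each $x_a$ of class $k$. Hence $XW=YA+c\mathbf 1^\top$ for some $c\in\mathbb R^n$.

Since $L_P$ is convex with Lipschitz gradient, gradient descent converges to a minimizer. Its iterates satisfy $W\mathbf 1=0$ and have columns in the span of the features. In the limit, then, $A\in\mathcal H$, $c=0$ and $W=RA$.

Now let $\beta\sim U[b,1]$. We have $-\nabla\Lambda_P=\sum P_{ij}U_{ij}$, and direct calculation gives
$$\langle I,U_{ii}\rangle=1-p_i,\qquad \langle I,U_{ij}\rangle=\mathbb E\Big[(2\beta-1)p_j+\beta\sum_{l\ne i,j}p_l\Big]\quad(i\ne j).\tag{3}$$
For $b\ge1/2$ all of these are positive, so there is no stationary point.

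For $b<1/2$, use $\Lambda_P(A)\ge\sum P_{ij}\kappa_{ij}(A)$. The right side is continuous, nonnegative and positively homogeneous. If it vanishes, then all margins are nonnegative and $bM_{ij}\ge(1-b)M_{ji}$ for all $i\ne j$. Adding the inequalities for $(i,j)$ and $(j,i)$ shows that all margins are zero. Thus $\Lambda_P$ is coercive on $\mathcal H$. ∎

### A.2 Proof of Theorem 4.2

A matrix $C\in\mathcal H$ is determined by the coordinates $\operatorname{vec}(C)_{(l,k)}=C_{kl}$ with $k\ne l$. For $i\ne j$ and $k\ne l$,
$$(U_{ij})_{kl}=(1-\bar\beta)\,\mathbf 1[(l,k)=(i,j)]-\mathbb E[(\theta_{ij})_k\,p_l].$$
Also $(U_{ii})_{kl}=-\mathbf 1[k=i]\,\sigma_l(A^\top e_k)$. Therefore
$$\operatorname{vec}U_{ij}=(1-\bar\beta)(I-Q)e_{(i,j)},\qquad \operatorname{vec}\sum_ku_kU_{kk}=-(1-\bar\beta)\,s(u).\tag{4}$$
Write $u$ and $v$ for the diagonal and off-diagonal parts of $P$. By convexity and Lemma 4.1, $P$ learns $A$ exactly when $\sum P_{ij}U_{ij}=0$. By (4), this means $(I-Q)v=s(u)$.

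*1 ⇒ 2.* We have $v>0$ and $v-Qv=s(u)>0$.

*2 ⇒ 1 and (1).* For every $u>0$, the unique solution is $v=\sum_hQ^hs(u)>0$.

*2 ⇒ 3.* By (4), the $U_{ij}$ with $i\ne j$ form a basis of $\mathcal H$. By condition 1, a strictly positive combination of all the $U_{ij}$ vanishes. Adding a large multiple of it to any linear combination makes every coefficient nonnegative. Now apply $Z^\top$.

*3 ⇒ 1.* The map $Z^\top$ is injective, so $-\sum U_{ij}$ is a nonnegative combination of the $U_{ij}$. Hence a strictly positive combination vanishes. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

Fix $i\ne j$ and put $f=A^\top\theta_{ij}$. Then $f_j-f_i=(1-\beta)M_{ji}-\beta M_{ij}$, which is positive with positive probability by (2). So $\kappa>0$.

For $p=\sigma(tf)$, the entropy of $p$ equals $\log\sum_le^{tf_l}-t\sum_lp_lf_l$ and is at most $\log K$. Thus $\sum_lp_lf_l\ge\max_lf_l-(\log K)/t$, and
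$$\langle A,U_{ij}(tA)\rangle=\mathbb E\Big[f_i-\sum_lp_lf_l\Big]\le-\kappa+\frac{\log K}{t}<0.\tag{5}$$
Let $v_{(l,k)}=M_{kl}>0$. For $C\in\mathcal H$ we have $\langle A,C\rangle=-v^\top\operatorname{vec}C$. By (4), inequality (5) says that $Q(tA)^\top v<v$. Hence $\rho(Q(tA))<1$, and Theorem 4.2 applies. ∎

For the corollary, replace $A$ by the training logits $F=XW$. The pair of examples $(a,c)$ has direction $\mathbb E[\theta(e_{y_a}-p)^\top]$, with $\theta=\beta e_a+(1-\beta)e_c$. It lies in the space of $n\times K$ matrices with zero row sums. Use the entries $(c,l)$ with $l\ne y_c$ as coordinates.

Choose one example $a_l$ in each class $l$, and match the coordinate $(c,l)$ with the pair $(a_l,c)$. As in (4), the directions of these pairs are the columns of $(1-\bar\beta)(I-Q')$ for a nonnegative matrix $Q'$. The directions of the pairs $(c,c)$ sum to a strictly negative vector.

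Near $\beta=0$, the class $y_c$ beats $l$ on the pair $(a_l,c)$. So (5) holds with $F$ in place of $A$ for large $t$, and $\rho(Q')<1$. As in A.2, these directions positively span the space. The negative of the sum of all $n^2$ directions is then a nonnegative combination of them. Hence a strictly positive combination of all $n^2$ directions vanishes, and $tW$ is a minimizer. Uniqueness follows from the strict convexity of the $(c,c)$ terms modulo $\mathbf 1$. ∎

### A.4 Proof of Theorem 4.5

Theorem 4.3 covers $b=0$, and Lemma 4.1 covers $b\ge1/2$. Assume $0<b<1/2$.

**Classifiers Determine Rays.** Suppose that the columns $a_l$ of $A$ are affinely independent, which holds on a dense open set. Suppose also that $RA'$ makes the same predictions as $RA$. The map $x\mapsto R^\top x$ is onto $\mathbb R^K$, where any two decision regions of $A$ share a facet. So $a'_l-a'_m=c_{lm}(a_l-a_m)$ with $c_{lm}\ge0$. Summing around triangles and using affine independence shows that all the $c_{lm}$ are equal. Thus $A'=tA$ up to row constants, with $t>0$. For the negative claims it therefore suffices to find an open set of interpolating matrices with no learned positive multiple.

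**The Case $K\ge3$.** Index the classes modulo $K$. Let $A_0$ have ones at the positions $(k,k)$ and $(k,k+1)$, and zeros elsewhere.

*Step 1: we have $\langle I,U_{ij}(tA_0)\rangle>0$ for all $i,j$ and $t\ge0$.* This is clear for $i=j$. For $i\ne j$, the unscaled logits are
$$f_l=\beta\,\mathbf 1[l\in\{i,i+1\}]+(1-\beta)\,\mathbf 1[l\in\{j,j+1\}].$$
The normalizer $S(\beta)=\sum_le^{tf_l}$ satisfies $S(\beta)=S(1-\beta)$.

If $j=i+1$, then $p_j=e^t/S(\beta)$ is symmetric about $1/2$. Hence $\int_b^1(2\beta-1)p_j=\int_{1-b}^1(2\beta-1)p_j>0$, and (3) is positive.

Otherwise $p_j=q(\beta)$ and $p_{i+1}=q(1-\beta)$, where $q(\beta)=e^{t(1-\beta)}/S(\beta)$. By (3),
$$(1-b)\langle I,U_{ij}\rangle\ge\int_b^1(2\beta-1)q(\beta)\,d\beta+\int_0^{1-b}(1-\beta)q(\beta)\,d\beta.$$
The total coefficient of $q$ is $1-\beta$ on $[0,b]$, $\beta$ on $[b,1-b]$ and $2\beta-1$ on $[1-b,1]$. It is positive throughout.

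*Step 2: if $A$ is within $b/8$ of $A_0$ entrywise and $t>t_0=(4/b)\log(8K^2/b)$, then $\rho(Q(tA))>1$.* Take the principal submatrix on the pairs $(i,i-1)$. The sum of its column $(i,i-1)$ is at least $\mathbb E[(1-\beta)p_i+\beta p_{i+1}]/(1-\bar\beta)$. This exceeds one if
$$J=\int_b^1\Big[(2\beta-1)p_{i+1}-(1-\beta)\sum_{l\ne i,i+1}p_l\Big]d\beta>0.$$
Up to errors of $b/8$, the unscaled logits are $f_i=1$, $f_{i+1}=\beta$, $f_{i-1}=1-\beta$, and zero otherwise. Consequently:

- $p_l\le e^{-3tb/4}$ for $l\ne i,i+1$ and all $\beta\ge b$;
- $p_{i+1}\le e^{-3tb/4}$ for $\beta\le1/2$;
- $p_{i+1}\ge e^{-tb/2}/K$ and $2\beta-1\ge1/2$ for $\beta\ge1-b/4$.

Thus $J\ge\frac{b}{8K}e^{-tb/2}-Ke^{-3tb/4}>0$.

By compactness, the inequalities of Step 1 persist for all $t\in[0,t_0]$ and all $A$ in a neighborhood of $A_0$. They rule out stationarity of $tA$, and Step 2 handles $t>t_0$. The neighborhood contains the interpolating matrix $A_0+\delta I$ for small $\delta>0$, and hence an open set of interpolating matrices.

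**The Case $K=2$.** Normalize $M_{21}=u$ and $M_{12}=1-u$, with $0<u\le1/2$ by symmetry. Let $g_t(v)$ be the mean of $\beta\in[b,1]$ under the weight $w_v(\beta)=1/(1+e^{t(\beta-v)})$. At $tA$,
$$(1-\bar\beta)(I-Q)=\begin{pmatrix}\mathbb E[(1-\beta)w_u]&-\mathbb E[\beta w_{1-u}]\\-\mathbb E[\beta w_u]&\mathbb E[(1-\beta)w_{1-u}]\end{pmatrix}.$$
The diagonal is positive, so $\rho(Q)<1$ exactly when the determinant is positive. This is the condition
$$g_t(u)+g_t(1-u)<1.\tag{6}$$

As $t\to\infty$, $g_t(v)\to(b+\max(v,b))/2$. The left side of (6) tends to $b+1/2$ if $u\ge b$, and to $(1+3b-u)/2$ if $u<b$. For $b\le1/3$ both limits are below one, which gives universality.

For $b>1/3$, write $\beta=b+(1-b)z$ with $z\in[0,1]$, and put $\lambda=t(1-b)$. The function $w_ue^{\lambda z}$ is nondecreasing in $z$. So the mean of $z$ under $w_u$ is at least its mean under $e^{-\lambda z}$, namely
$$\frac1\lambda-\frac1{e^\lambda-1}\ge\frac1{\lambda+2}.$$
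Since $w_1\ge1/2$, the mean of $z$ under $w_1$ falls short of $1/2$ by at most
$$2\int_{1/2}^1\big(z-\tfrac12\big)(1-w_1)\,dz\le\min\Big\{\frac18,\frac{\log2}{\lambda}\Big\}\le\frac1{\lambda+2}.$$
For the last inequality, consider $\lambda\le6$ and $\lambda\ge6$ separately. Hence $g_t(u)+g_t(1)\ge(1+3b)/2$.

Finally, $\int_b^1|w_1-w_{1-u}|\,d\beta\le u$ and $\int_b^1w_1\,d\beta\ge(1-b)/2$. Therefore
$$|g_t(1)-g_t(1-u)|=\frac{\big|\int_b^1(\beta-g_t(1-u))(w_1-w_{1-u})\,d\beta\big|}{\int_b^1w_1\,d\beta}\le2u.$$
So (6) fails for every $t>0$ whenever $0<u<(3b-1)/4$. ∎

### A.5 Proof of Theorem 5.1

Given the means and $X$, a test point of class $k$ gives
$$T_d=Xx/\sqrt d\sim\mathcal N\big(Xm_k/\sqrt d,\;XX^\top/d\big).$$
By the law of large numbers, $XX^\top/d\to I$ and $\langle m_j,m_k\rangle/\sqrt d\to\Gamma_{jk}$ in probability. The training noise contributes $O_P(d^{-1/4})$ to $Xm_k/\sqrt d$. Hence the conditional laws of both $T_d$ and $(XX^\top/d)^{-1}T_d$ converge to $\mathcal N(\mu_k,I)$ in total variation, in probability. Recalls therefore converge uniformly over all rules based on either statistic.

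**Part (a).** Integrate out the means. By Gaussian conditioning, a test point of class $k$ has law $\mathcal N(X^\top c_k,v_kI_d)$ given $X$, where
$$c_k=d^{-1/2}\big(I+d^{-1/2}Y\Gamma Y^\top\big)^{-1}\mu_k,\qquad v_k=v+O(1/d),\qquad v=1+\gamma/\sqrt d.$$
Replacing $v_k$ by $v$ costs $O(1/d)$ in Kullback–Leibler divergence, and so $o(1)$ in total variation. What remains is a Gaussian shift problem. Its normalized means have Gram matrix $c_k^\top XX^\top c_l/v$, which converges in probability to $\mu_k^\top\mu_l$.

For $\lambda\ge0$, the best value of $\sum_k\lambda_k\Pr(\text{predict }k\mid k)$ in a Gaussian shift problem is a bounded continuous function of this Gram matrix. Thus every limit point $\bar r$ of $\mathbb Er$ satisfies $\lambda^\top\bar r\le\max_{r'\in\mathcal R}\lambda^\top r'$ for all $\lambda\ge0$. By separation, $\bar r\le r'$ for some $r'\in\mathcal R$. Jensen's inequality, continuity and monotonicity of $\psi$ now give (a).

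**Part (b).** The matrix $\Gamma$ is interpolating and has symmetric margins. Condition (2) therefore reads $\Pr(\beta<1/2)>0$, which holds. By Theorem 4.3, some $P$ depending only on $\Gamma$ and $b$ learns $t\Gamma$ for some $t>0$. For $d\ge n$, Assumption 3.1 holds almost surely. Up to a shift common to all logits,
$$\sqrt d\,W^\top x=t\,\Gamma Y^\top(XX^\top/d)^{-1}T_d.$$
For $\lambda>0$, choose $\iota_l=t(\log\lambda_l-\|\mu_l\|^2/2)$. The recalls converge to those of the test
$$\arg\max_l\ \big(\mu_l^\top T-\|\mu_l\|^2/2+\log\lambda_l\big).$$
The $\mu_l$ are distinct, so this is the almost everywhere unique test maximizing $\lambda^\top r$.

In a compact convex subset of $\mathbb R^K$, the maximizers of strictly positive linear functionals are dense among the Pareto-maximal points (Arrow et al., 1953). Since $\psi$ is continuous and attains $\psi^*$ at a Pareto-maximal point of $\mathcal R$, (b) follows.

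**Part (c).** Every baseline head has the form $W=X^\top\alpha$ or $W=X^\top\alpha\operatorname{diag}(\tau)$, so its predictions depend only on $T_d$. It suffices to bound the recalls of the limiting rule $\arg\max_l(w_l^\top T+\iota_l)$. Here $w_l$ is the $l$-th column of $\alpha$ or of $\alpha\operatorname{diag}(\tau)$, respectively.

Suppose that the minimum recall is $\Phi(\zeta)$ with $\zeta>0$. The $w_l$ are distinct, since otherwise some class is never predicted. Class $l$ must beat class $m$ with probability at least $\Phi(\zeta)$ under $\mu_l$, and conversely under $\mu_m$. Adding the two resulting Gaussian inequalities cancels the offsets:
$$2\zeta\,\|w_l-w_m\|\le(w_l-w_m)^\top(\mu_l-\mu_m).\tag{7}$$

*Label-dominant mixup.* Since $e_i-p=\sum_lp_l(e_i-e_l)$, the matrix $\alpha$ is a nonnegative combination of matrices
$$(\beta e_a+(1-\beta)e_c)(e_{y_a}-e_l)^\top,\qquad\beta\ge1/2,\quad l\ne y_a.$$
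Weight decay preserves this form. Hence $C=Y^\top\alpha$ is a nonnegative combination of matrices $B=\theta_{ij}(e_i-e_l)^\top$ with $l\ne i$. With $M_{kl}=\gamma-\Gamma_{kl}$,
$$\langle\Gamma,B\rangle=\beta M_{il}+(1-\beta)(M_{jl}-M_{ji}).$$
If $l=j$, this equals $(2\beta-1)M_{ij}$, and $\operatorname{Tr}B=2\beta-1\ge0$. If $l\ne j$, it is at most $\bar M$, and $\operatorname{Tr}B\ge1/2$. In both cases $\langle\Gamma,B\rangle\le2\bar M\operatorname{Tr}B$, so $\langle\Gamma,C\rangle\le2\bar M\operatorname{Tr}C$.

Sum (7) over all ordered pairs $(l,m)$. Since $\sum_mw_m=0$, we have $\sum_m\|w_l-w_m\|\ge K\|w_l\|$, and the right sides sum to $2K\sum_lw_l^\top\mu_l=2K\langle\Gamma,C\rangle$. Therefore
$$\zeta\sum_l\|w_l\|\le\langle\Gamma,C\rangle\le2\bar M\operatorname{Tr}C\le2\bar M\sqrt N\sum_l\|w_l\|.$$
The last step is Cauchy–Schwarz within each class. Thus $\zeta\le2\sqrt N\bar M$.

*Class-wise methods.* Absorb the final rescaling into $\tau$. Now $\alpha$ has the form above with $\beta=1$. So $C=Y^\top\alpha$ has zero row sums, a nonnegative diagonal and nonpositive off-diagonal entries.

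Averaging over columns gives an $l$ with $\sum_{k\ne l}|C_{kl}|\le C_{ll}$. Deleting row and column $l$ and averaging again gives an $m\ne l$ with $\sum_{k\ne l,m}|C_{km}|\le C_{mm}$. Put $h=Y^\top(w_l-w_m)$. The signs of $C$ give $h_l\ge\tau_lC_{ll}$ and $-h_m\ge\tau_mC_{mm}$, so
$$\sum_{k\ne l,m}|h_k|\le\tau_lC_{ll}+\tau_mC_{mm}\le h_l-h_m.$$
Hence $\|h\|_1\le2(h_l-h_m)\le2\sqrt{2N}\,\|w_l-w_m\|$. The right side of (7) equals $\sum_kh_k(\Gamma_{kl}-\Gamma_{km})$, which is at most $\bar M\|h\|_1$. Thus $\zeta\le\sqrt{2N}\,\bar M$. ∎

### A.6 Proof of Corollary 5.2

Index $K=q^2$ classes by pairs $(u,v)\in[q]^2$, and set
$$\Gamma_{(u,v),(u',v')}=\tfrac\gamma2\big(\mathbf 1[u=u']+\mathbf 1[v=v']\big).$$
Then $\bar M=\gamma$. Choose $\gamma>0$ with $\Phi(2\sqrt N\gamma)\le1/2+\varepsilon/2$. Theorem 5.1(c) gives the bound on the baselines.

Distinct columns of $\Gamma$ have squared distance at least $q\gamma^2/2$. Every class is non-empty, so $\|\mu_k-\mu_l\|^2\ge q\gamma^2/2$ as well. Take $\lambda=\mathbf 1$ in the proof of Theorem 5.1(b). By a union bound, the limiting error of class $k$ is at most
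$$\sum_{l\ne k}\Phi\big(-\|\mu_k-\mu_l\|/2\big)\le q^2e^{-q\gamma^2/16},$$
which is below $\varepsilon/2$ for large $q$. For balanced classes all the $\|\mu_l\|$ are equal, so the offsets can be dropped. ∎

## Appendix B: Limitations

The results concern linear heads on fixed features, with labeled mixing partners and Assumption 3.1. They do not cover backbone fine-tuning or changing pseudo-labels. The negative part of Theorem 4.5 concerns minimizers for fixed positive distributions, whereas Theorem 5.1(c) allows adaptive and masked policies. Section 5 assumes equal signal strengths, keeps the sample size fixed as $d\to\infty$, and uses $\Gamma$ to compute $P$ through (1). We do not claim that the gain rule of SelMix finds this distribution.
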